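# Limits of error variance estimation over neural network sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit test of Shen et al. (2021) rests on an asymptotically normal, root-$n$ estimator of the error variance. It uses sigmoid networks with $r_n$ hidden units and output weights of $\ell_1$-norm at most $V_n$. We ask how large this sieve can be before no such estimator exists. Suppose that the errors are Gaussian, the $d\ge2$ covariates have a density on the unit cube bounded above and below, $V_n\le n^{1/4}$, and the input weights are unrestricted. Then the minimax error is $n^{-1/2}+n^{-1}\min\{r_n,(nV_n^2)^{d/(2d+2)}\}$ up to logarithmic factors. If $r_n\ge\sqrt n$, the normal limit is attainable uniformly over the sieve exactly when $V_n=o(n^{1/(2d)})$. In this model, the growth condition of Shen et al. suffices for some estimator when $d\le4$. When $d\ge5$, it admits sieves for which no estimator is root-$n$ consistent, even pointwise. For arbitrary designs and errors with four moments, a differenced training error reaches the threshold up to a factor $\sqrt{\log n}$.

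*Keywords:* Minimax lower bound; Nonparametric regression; Variance estimation

## 1. Introduction

Hypotheses about a regression function can be tested by comparing residual variances. Shen et al. (2021), following Yatchew (1992), built such a test from neural networks. Its calibration requires the error variance to be estimated at the parametric rate while the networks grow. This paper determines how much growth is possible when any estimator may be used.

Consider the model
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with law $\mu$ on $[0,1]^d$, where $d\ge2$ is fixed. The errors are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2$. With $\phi(t)=(1+e^{-t})^{-1}$, let
$$\mathcal F(r,V)=\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\phi(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^r|\alpha_j|\le V\Big\},\qquad \mathcal F_n=\mathcal F(r_n,V_n).$$
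Theorem 4 of Shen et al. (2021) assumes $E\epsilon^4<\infty$ and
$$\inf_{f\in\mathcal F_n}\|f-f_0\|_{L_2(\mu)}=o(n^{-1/4}),\tag{1}$$
$$[r_n(d+2)+1]V_n^4\log\big(V_n[r_n(d+2)+1]\big)=o(n).\tag{2}$$
It asserts that the least squares training error $\hat\sigma^2$ satisfies
$$\sqrt{n/\kappa}\,(\hat\sigma^2-\sigma^2)\xrightarrow{d}\mathcal N(0,1),\qquad\kappa=\operatorname{Var}(\epsilon^2).\tag{3}$$

Their sieve also bounds the $\ell_1$-norm of each unit's input weights by $M_n$, which may grow arbitrarily fast. We omit this bound. Our upper bounds therefore cover every $M_n$, and our random-design lower bounds remain valid whenever $M_n\ge n$. Since (2) forces $V_n=o(n^{1/4})$, we assume $1\le V_n\le n^{1/4}$ throughout.

The answer depends on
$$D_n=(nV_n^2)^{d/(2d+2)},\qquad \Lambda_n=r_n\log(1+D_n/r_n).$$
For Gaussian errors and a design density bounded above and below, the minimax error is $n^{-1/2}+\Lambda_n/n$ up to logarithms. The boundary $D_n\asymp\sqrt n$ corresponds to $V_n\asymp n^{1/(2d)}$. Condition (2) allows sieves beyond this boundary when $d\ge5$. In those dimensions the cited theorem cannot hold as stated, and no change of estimator repairs it.

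We know of no earlier minimax result for $\sigma^2$ over these sieves. For Hölder classes, rates were found by Wang et al. (2008) under fixed design and by Shen, Gao, Witten and Han (2020) under random design. Dobriban et al. (2026) and Aronow and Lopatto (2026) study rough design densities. The latter allow the error law to depend on the covariates, and show that the benchmark rate $n^{-4s/(d+4s)}$ for smoothness $s$ can be unattainable. In our setting, an unknown rough density costs at most logarithmic factors.

Our lower bounds trade noise for a sparse signal. This idea is used for normal means by Cai and Jin (2010) and Comminges et al. (2021), and for linear regression by Verzelen and Gassiat (2018). The ridge functions with vanishing moments come from Candès (1999); Siegel and Xu (2024) use related constructions to bound network entropy from below. The ingredient added here is a comparison of Poisson sums with Gaussian noise that needs no orthogonality at the design points.

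Section 2 collects known tools, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|$ the Lebesgue $L_2$-norm on the cube. In Euclidean expressions, a function stands for its vector of values at the design points. We write $\mathcal F(\infty,V)=\bigcup_r\mathcal F(r,V)$ and $Z\sim\mathcal N(0,I_n)$. The Euclidean covering number is $N(\eta,T)$. The Hellinger distance $\mathsf H=\{\int(\sqrt p-\sqrt q)^2\}^{1/2}$ dominates total variation distance. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

## 2. Preliminaries

Given $n$ points in $\mathbb R^d$, there are at most $Cn^d$ indicator vectors of half-spaces. Let $B\subset\mathbb R^n$ be their absolutely convex hull. Since $\phi(t)=\int 1\{t\ge b\}\phi'(b)\,db$, the vector of any $f\in\mathcal F(\infty,V)$ lies in $VB$.

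Half-space indicators and sigmoid units are VC-subgraph classes. Under every probability measure, they have $L_2$ nets of radius $\eta\le1$ and size at most $C\eta^{-C}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). We use three further published results.

**Proposition 1.**

(i) *For any design points, $\log N(\eta\sqrt n,B)\le C\eta^{-2d/(d+1)}$.*

(ii) *For an integer $2\le b<n$, any $n$ points can be divided into blocks with sizes in $[b,2b)$ so that each half-space splits at most $C(n/b)^{1-1/d}$ blocks.*

(iii) *For i.i.d. design points, with probability at least $1-1/n$,*
$$\|g\|_{L_2(\mu)}^2\le \frac Cn\big(|g|^2+V^2\log^3n\big)\quad\text{for all }g\in\mathcal F(\infty,2V).$$

Part (i) combines the packing bound $C\eta^{-2d}$ for half-spaces (Haussler, 1995; Matoušek, 1999, Lemma 5.14) with the convex hull theorem (van der Vaart and Wellner, 1996, Theorem 2.6.9). Part (ii) is the partition theorem of Matoušek (1992); repeated points are handled by a perturbation that retains all existing half-space dichotomies. Part (iii) is Theorem 1 of Srebro et al. (2010) for squared loss, because this class has worst-case Rademacher complexity at most $CV/\sqrt n$.

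For $T\subset\mathbb R^n$ containing zero, define
$$G_T(y)=\sup_{t\in T}\{2\langle y,t\rangle-|t|^2\}=|y|^2-\operatorname{dist}^2(y,T).$$
The next bound is standard.

**Lemma 2.** *For $0<\eta\le1$ and $0\le\sigma\le2$,*
$$EG_T(\sigma Z)\le C\{\log N(\eta\sqrt n,T)+\eta n\}.$$

## 3. Main results

In the *Gaussian model*, the errors are $\mathcal N(0,\sigma^2)$ with unknown $\sigma^2\in[1,2]$. The lower bounds rest on the following comparison.

**Lemma 3.** *Let $\nu_+,\nu_-$ be finite symmetric measures on $\mathbb R^n$ with bounded support, and put $\nu=\nu_+-\nu_-$. Let $J_\pm$ be the sum of the points of a Poisson process with intensity $\nu_\pm$, independent of $Z$. For $v\ge0$,*
$$4\mathsf H^2\big(J_++Z,\ J_-+\sqrt{1+v}\,Z\big)\le\frac12\Big\|\int xx^T\nu(dx)-vI\Big\|_F^2+\iint\chi(\langle x,x'\rangle)\,\nu(dx)\nu(dx'),$$
*where $\chi(t)=\cosh t-1-t^2/2$.*

Applied to ridge functions, the lemma produces a network that imitates additional noise.

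**Proposition 4.** *Let $\mu$ be uniform and $r_n\to\infty$. There is $c_1>0$ such that the following holds for all sequences $0<w\le c_1\Lambda_n/n$ and $0\le v\le1$. There exists a random $f\in\mathcal F_n$, independent of the design, with input weights of $\ell_1$-norm at most $C\sqrt n$, with $\|f\|_{\sup}\le2n^{-1/10}$ and $E\|f\|^2\le w$, for which*
$$4\mathsf H^2(P_1,P_0)\le\frac n2(v-w)^2+C\Big(\frac{nw}{\Lambda_n}\Big)^2+o(1).\tag{4}$$
*Here $P_1$ is the law of the data in the Gaussian model with $(f_0,\sigma^2)=(f,1)$, averaged over $f$, and $P_0$ is the law with $(f_0,\sigma^2)=(0,1+v)$.*

Let $\mathcal R_n=\inf_{\hat\sigma^2}\sup E|\hat\sigma^2-\sigma^2|$ in the Gaussian model. The supremum is over $f_0\in\mathcal F_n$, $\sigma^2\in[1,2]$, and all design densities with values in $[1/2,2]$.

**Theorem 5.** *For all large $n$,*
$$c\Big(\frac1{\sqrt n}+\frac{\Lambda_n}n\Big)\le\mathcal R_n\le C\Big(\frac1{\sqrt n}+\frac{\Lambda_n\log^3n}n\Big).$$
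*The lower bound holds even if the design is known to be uniform.*

The boundary for (3) can be located more precisely. In the Gaussian model, call an estimator *efficient on $\mathcal F_n$* if (3) holds along every sequence of parameters $f_0\in\mathcal F_n$, $\sigma^2\in[1,2]$.

**Theorem 6.** *Consider the Gaussian model.*

(i) *If an estimator is efficient on $\mathcal F_n$ under the uniform design, then $\Lambda_n=o(\sqrt n)$.*

(ii) *If $\min\{D_n,r_n\log n\}=o(\sqrt n)$, one estimator is efficient on $\mathcal F_n$ under every design law. It also satisfies (3) for every $f_0$ obeying (1).*

**Remark 1.** If $r_n\ge c\sqrt n$, both conditions reduce to $V_n=o(n^{1/(2d)})$. If $V_n\ge n^{1/(2d)+\delta}$ for some $\delta>0$, both reduce to $r_n\log n=o(\sqrt n)$. In these two cases the theorem gives a necessary and sufficient condition.

The theorem of Shen et al. (2021) concerns a fixed $f_0$, so a minimax bound alone does not contradict it. We remove this distinction by superposing priors at different scales, in the manner of Ritov and Bickel (1990).

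**Theorem 7.** *Consider the Gaussian model with uniform design. Suppose that $r_n,V_n$ are nondecreasing and $\Lambda_n/\sqrt n\to\infty$. For every sequence of estimators, there are a fixed continuous $f_0$ satisfying (1) and a fixed $\sigma^2\in[1,2]$ for which $\sqrt n(\hat\sigma^2-\sigma^2)$ is not bounded in probability.*

**Corollary 8.** *Consider the Gaussian model.*

(i) *If $2\le d\le4$ and (2) holds, some estimator satisfies (3) for every design law and every $f_0$ obeying (1).*

(ii) *If $d\ge5$, the choice $r_n=\lceil n^{0.54}\rceil$, $V_n=n^{1/9}$ satisfies (2). For this sieve and the uniform design, no estimator is root-$n$ consistent at all pairs $(f_0,\sigma^2)$ with $f_0$ continuous and obeying (1).*

The estimator in Theorem 6 uses the Gaussian law to correct its bias. With an unknown error law, nearly the same range of $V_n$ can be reached by combining network fitting with differencing (Rice, 1984).

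Step 1. Divide the design points into blocks as in Proposition 1(ii), with $b=b_n$. Let $q_n$ be the number of blocks.

Step 2. Let $Q$ be the orthogonal projection that subtracts from each coordinate its block mean.

Step 3. Compute
$$\tilde\sigma^2=\frac1{n-q_n}\inf_{f\in\mathcal F_n}|Q(Y-f)|^2.$$

**Theorem 9.** *Let the design law and the widths $r_n$ be arbitrary. Assume $E\epsilon^4<\infty$, (1), and $V_n\sqrt{\log n}=o(n^{1/(2d)})$. Choose $b_n\to\infty$ so that $b_n^{1/(2d)}V_n\sqrt{\log n}=o(n^{1/(2d)})$. Then*
$$\tilde\sigma^2=\frac1n\sum_{i=1}^n\epsilon_i^2+o_p(n^{-1/2}).$$
*In particular, $\tilde\sigma^2$ satisfies (3) if $\kappa>0$.*

**Remark 2.** The null limit of the split-sample test uses only (3) on each half and a consistent estimator of $\kappa$. It therefore holds with $\tilde\sigma^2$ in place of the two training errors, provided both sieves meet the assumptions of Theorem 9. For the reduced model, set the omitted covariates to zero.

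Beyond the threshold, fixed designs can be harder than random ones. Define $\mathcal R_n^{\rm fix}$ like $\mathcal R_n$, for given design points in $[0,1]^d$.

**Theorem 10.** *For any design points and all large $n$,*
$$\mathcal R_n^{\rm fix}\le C\Big(\frac1{\sqrt n}+\min\Big\{\frac{r_n\log n}n,\ \frac{V_n}{n^{(d+1)/(2d)}}\Big\}\Big).$$
*If their mutual distances are at least $c_0n^{-1/d}$, then, with $c$ depending also on $c_0$,*
$$\mathcal R_n^{\rm fix}\ge c\Big(\frac1{\sqrt n}+\min\Big\{\frac{r_n}{n\log n},\ \frac{V_n}{n^{(d+1)/(2d)}\sqrt{\log n}}\Big\}\Big).$$

For example, take $r_n\ge n$ and $V_n=y_nn^{1/(2d)}$ with $y_n\ge1$. Up to logarithms, the minimax error is $y_n/\sqrt n$ on a grid and $y_n^{d/(d+1)}/\sqrt n$ under the uniform random design.

## 4. Conclusion

For wide networks with Gaussian errors, the limit (3) can be attained throughout $V_n=o(n^{1/(2d)})$, and it cannot be attained uniformly over any larger sieve of this kind. Past that point, a network can reproduce part of the effect of a larger error variance. The lower bounds concern variance estimation, and they do not exclude significance tests built on other principles.

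Three gaps remain. The bounds in Theorems 5 and 10 differ by logarithms. The two conditions in Theorem 6 can differ when $r_n$ is within a logarithmic factor below $\sqrt n$ and, simultaneously, $V_n=n^{1/(2d)+o(1)}$. We also do not know whether an unknown error law makes the factor $\sqrt{\log n}$ in Theorem 9 necessary. No claim is made about the computational cost of the estimators.

## Appendix A. Proofs

We drop the subscript $n$ from $r,V,D,\Lambda$.

### A.1. Proofs of Lemmas 2 and 3

*Lemma 2.* If $|t-t'|\le\eta\sqrt n$, then
$$2\langle y,t\rangle-|t|^2\le2\langle y,t'\rangle-|t'|^2/2+2\eta\sqrt n|y|+\eta^2n.$$
For $y=\sigma Z$ and $\sigma\le2$, we have $E\exp\{(2\langle y,t'\rangle-|t'|^2/2)/16\}\le1$. The expected maximum of $2\langle y,t'\rangle-|t'|^2/2$ over a net is thus at most 16 times the logarithm of its size. The remaining terms have expectation at most $5\eta n$. ∎

*Lemma 3.* Let $\varphi$ be the density of $Z$. For $s\in[0,1]$, let $m_s$ be the convolution of $\mathcal N(0,(1-s)vI)$ with the compound Poisson law of intensity $s\nu_++(1-s)\nu_-$. The densities $p_s=\varphi*m_s$ join the two laws in the statement. Differentiating the Poisson series and using the heat equation gives $\partial_sp_s=(S\varphi)*m_s$, where
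$$S(y)=\int\big(e^{\langle x,y\rangle-|x|^2/2}-1\big)\nu(dx)-\frac v2(|y|^2-n).$$
By Cauchy–Schwarz, $(\partial_sp_s)^2\le p_s\cdot\{(S^2\varphi)*m_s\}$. Hence $\int(\partial_s\sqrt{p_s})^2\le ES(Z)^2/4$, and integration in $s$ yields $4\mathsf H^2\le ES(Z)^2$. Gaussian integration gives
$$ES(Z)^2=\iint(e^{\langle x,x'\rangle}-1)\,\nu(dx)\nu(dx')-v\int|x|^2\nu(dx)+\frac{nv^2}2.$$
By symmetry, the exponential may be replaced by $\cosh$. Its quadratic term combines with the last two terms to give the Frobenius term. ∎

### A.2. Proof of Proposition 4

*Ridge functions.* Put $K=(nV^2)^{1/(d+1)}$. Then
$$K^d=D^2,\qquad D\sqrt{K/n}=V,\qquad n^{1/(d+1)}\le K\le\sqrt n.$$
Define
$$\psi(t)=2^{-d-1}\sum_{j=0}^{d+1}(-1)^j\binom{d+1}j\phi(t-j).$$
This network has $d+2$ units and output norm one. It decays exponentially, and its Fourier transform is a Schwartz function that is $O(|\omega|^d)$ at zero.

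For $\theta=(u,b)\in S^{d-1}\times\mathbb R$, put $\psi_\theta(x)=\psi(Ku^Tx-b)$. Let $d\theta=du\,db/\int\psi^2$, where $du$ is the uniform probability measure. Plancherel's identity and polar coordinates give
$$\int\psi_\theta(x)\psi_\theta(x')\,d\theta=k(K(x-x')),\qquad k(0)=1,\qquad\hat k(\xi)=c|\hat\psi(|\xi|)|^2|\xi|^{1-d}.$$
Since $\hat k$ is bounded and rapidly decreasing, $k\in L_2(\mathbb R^d)$.

From now on restrict to $|b|\le(\sqrt d+1)K$, and call the resulting kernel $k_K(x,x')$. The parameter set has measure $CK$. On the cube, the restriction changes the kernel by at most $Ce^{-K}$. Therefore
$$1-Ce^{-K}\le k_K(x,x)\le1,\qquad\iint k_K(x,x')^2\,dx\,dx'\le CK^{-d}.\tag{5}$$

*The design.* Within the cube, each slab of width $1/K$ lies in one of $n^C$ fixed slabs of width $3/K$. Since $n/K\ge\sqrt n$, Bernstein's inequality shows that, with probability $1-o(1)$, all these slabs contain at most $Cn/K$ design points. On this event $\mathcal E$,
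$$\sup_\theta|\psi_\theta|^2\le C_0n/K\tag{6}$$
for a constant $C_0\ge1$.

Let $A_1=\int\psi_\theta\psi_{\theta'}\,dx$ and $A_2=\int\psi_\theta^2\psi_{\theta'}^2\,dx$. Both are at most $C/K$ in absolute value. The inner product $\langle\psi_\theta,\psi_{\theta'}\rangle$ is a sum of $n$ i.i.d. terms bounded by one, so
$$E\langle\psi_\theta,\psi_{\theta'}\rangle^4\le C(n^4A_1^4+n^2A_2^2+nA_2)\le C(n^4A_1^2/K^2+n^2A_2/K).$$
By Fubini's theorem and (5), $\iint A_1^2\,d\theta\,d\theta'\le CK^{-d}$ and $\iint A_2\,d\theta\,d\theta'\le1$. As $K^{d+1}\le n^2$, it follows that
$$E\iint\langle\psi_\theta,\psi_{\theta'}\rangle^4\,d\theta\,d\theta'\le Cn^4K^{-d-2}.\tag{7}$$

*The prior.* Set
$$s=\min(r,D),\qquad\ell=\log(eD/s),\qquad a^2=\frac{\ell K}{C_0n}.$$
Then $\Lambda\asymp s\ell$ and $s\to\infty$. Let $(\theta_j)$ be a Poisson process of intensity $wa^{-2}d\theta$, and put $f=a\sum_j\pm\psi_{\theta_j}$ with independent fair signs.

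The expected number of terms is $Cnw/\ell\le Cc_1s$. With probability $1-o(1)$, there are at most $2Cc_1s$ terms. For small $c_1$, the width is then at most $r$, and the output norm is at most
$$2Cc_1sa\le 2Cc_1V(s/D)\sqrt\ell\le V.$$
The input weights have norm at most $CK\le C\sqrt n$.

For fixed $x$, the variable $f(x)$ is a centered compound Poisson sum. Its variance is at most $w\le n^{-1/4}$, which gives $E\|f\|^2\le w$. Its jumps are at most $a\le Cn^{-1/4}\sqrt{\log n}$. Apply Bernstein's inequality on a grid of mesh $1/n$, and use the Lipschitz bound $CVK\le Cn^{3/4}$ between grid points. This gives $\|f\|_{\sup}\le2n^{-1/10}$ with probability $1-o(1)$.

We set $f=0$ when the bound on the number of terms or on the sup-norm fails. This changes $P_1$ by $o(1)$ in Hellinger distance, so it suffices to prove (4) before the modification.

*The comparison.* Condition on the design and apply Lemma 3 with $J_+=f$ and $\nu_-=0$. The second moment matrix has entries $wk_K(X_i,X_j)$. By (5), the Frobenius term has expectation at most
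$$\frac n2(v-w)^2+C(nw/D)^2+o(1).$$
We have $\chi(t)\le t^4e^{|t|}$. On $\mathcal E$, (6) therefore bounds the other term by
$$w^2a^4e^\ell\iint\langle\psi_\theta,\psi_{\theta'}\rangle^4\,d\theta\,d\theta'.$$
By (7), this has expectation at most
$$C(nw/D)^2\ell^2e^\ell\le C(nw/\Lambda)^2\ell^4s/D\le C(nw/\Lambda)^2.$$
The design has the same law under $P_0$ and $P_1$, so $\mathsf H^2$ is the average of its conditional values. The event $\mathcal E^c$ contributes $o(1)$. Since $\Lambda\le D$, (4) follows. ∎

### A.3. The random-design lower bounds

*Lower bound in Theorem 5.* Comparing $\sigma^2=1$ with $\sigma^2=1+c/\sqrt n$ at $f_0=0$ gives the bound $c/\sqrt n$. If $\Lambda\ge\sqrt n$, take $v=w=c\Lambda/n$ in (4), with $c$ small. Then $P_0$ and $P_1$ are within $1/2$ in total variation. Their variances differ by $v$, so every estimator has risk at least $v/4$ under one of them. ∎

*Theorem 6(i).* Suppose that $\Lambda\ge\lambda\sqrt n$ along a subsequence, for some $\lambda>0$. Take $v=t/\sqrt n$ and $w=\delta v$, where $0<t\le1$. For a sufficiently small $\delta=\delta(\lambda)>0$, (4) gives
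$$\limsup4\mathsf H^2(P_1,P_0)\le\frac{t^2}2(1-\delta)^2+\frac{C\delta^2t^2}{\lambda^2}\le\frac{t^2}2(1-\delta).$$
For an efficient estimator, $\sqrt n(\hat\sigma^2-1)$ converges to $\mathcal N(0,2)$ under $P_1$ and to $\mathcal N(t,2)$ under $P_0$. Hellinger distance does not increase under measurable maps, and it is lower semicontinuous under weak convergence. Hence
$$8(1-e^{-t^2/16})\le\frac{t^2}2(1-\delta),$$
which is false for small $t$. ∎

*Theorem 7.* We choose integers $m_1<m_2<\cdots$ successively, and put
$$n_k=k^4m_k,\qquad v_k=k/\sqrt{n_k}=1/(k\sqrt{m_k}).$$
Apply Proposition 4 at sample size $n_k$ to $\mathcal F(\lfloor r_{m_k}/2\rfloor,V_{m_k}/2)$, with $v=w=v_k$. The corresponding value of $\Lambda$ is at least $c\Lambda_{m_k}$, whereas $n_kv_k=k^3\sqrt{m_k}$. For $m_k$ large enough, we obtain a random $f_k$ with $\mathsf H(P_1,P_0)\le1/k$, with $\|f_k\|_{\sup}\le2^{-k}$, and with input weights of norm at most $m_k$.

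Reset $f_k$ to zero if $\|f_k\|^2>\sqrt k\,v_k$. This costs at most $k^{-1/2}$ in total variation and ensures $\|f_k\|\le(km_k)^{-1/4}$.

Let $m_k$ grow so fast that $r_{m_k}$ and $V_{m_k}$ at least double at each stage, that $\sum_kv_k\le1$, and that
$$m_{k+1}\ge16m_k,\qquad\sum_{j>k}v_j\le v_k/3,\qquad n_k/\sqrt{m_{k+1}}\to0.$$
Take the $f_k$ independent, let $\beta_k$ be independent fair bits, and define
$$f_0=\sum_k\beta_kf_k,\qquad\sigma^2=1+\sum_k(1-\beta_k)v_k.$$
Every realization of $f_0$ is continuous. For $m_k\le n<m_{k+1}$, the sum of its first $k$ terms belongs to $\mathcal F_n$. The remainder has norm at most $2\{(k+1)m_{k+1}\}^{-1/4}$, so (1) holds.

Now consider sample size $n_k$ and condition on the first $k-1$ stages. The stages after $k$ change the law of the data by $o(1)$ in total variation, because the Gaussian Kullback–Leibler divergence they cause is at most $Cn_k/\sqrt{m_{k+1}}$. Without these stages, the laws for $\beta_k=1$ and $\beta_k=0$ arise from $P_1$ and $P_0$ by adding the same known function and the same independent Gaussian noise. Every rule for recovering $\beta_k$ therefore errs with probability at least $1/2-o(1)$.

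An estimate with error less than $v_k/3$ would recover $\beta_k$. Thus the prior average of
$$P_{f_0,\sigma^2}\big(\sqrt{n_k}\,|\hat\sigma^2_{n_k}-\sigma^2|\ge k/3\big)$$
is at least $1/2-o(1)$. By the reverse Fatou lemma, this probability has upper limit at least $1/2$ for some fixed realization $(f_0,\sigma^2)$. ∎

### A.4. Upper bounds for arbitrary designs

Condition on the design, and write $Y=f_*+e+\epsilon$ with $f_*\in\mathcal F_n$. If $f_0\in\mathcal F_n$, take $e=0$. Under (1), choose $f_*$ so that $|e|^2=o_p(\sqrt n)$.

*Theorem 6(ii) and the upper bound in Theorem 10.* We use two estimators.

The first is the training error $\hat\sigma_1^2=n^{-1}\inf_{f\in\mathcal F_n}|Y-f|^2$. With $T=(\mathcal F_n-f_0)\cup\{0\}$,
$$|\epsilon|^2-G_T(\epsilon)\le n\hat\sigma_1^2\le|\epsilon+e|^2.$$
For $r\le n$, discretizing the units and the output weights gives $\log N(n^{-1/2},T)\le Cr\log n$. Lemma 2 yields
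$$E\big|n\hat\sigma_1^2-|\epsilon|^2\big|\le C(r\log n+|e|+|e|^2).\tag{8}$$
For $r>n$, the same bound follows from $G_T(\epsilon)\le|\epsilon|^2$.

The second estimator fits a much larger class and corrects for overfitting. Let $W=\delta n^{(d+1)/(2d)}\ge V$, with $\delta$ small, and put
$$L(y)=\operatorname{dist}^2(y,WB),\qquad G=G_{WB}.$$
Proposition 1(i) and Lemma 2, with $\eta=\sqrt\delta$, give
$$EG(\sigma Z)\le Cn\sqrt\delta\qquad(0\le\sigma\le2).\tag{9}$$
The left side is convex and nonnegative in $\sigma$, and vanishes at zero. Consequently the known function
$$F(t)=EL(\sqrt tZ)=nt-EG(\sqrt tZ)$$
has all its difference quotients on $[1/2,3]$ in $[n(1-C\sqrt\delta),n]$. Let $\hat\sigma_2^2$ minimize $|F(t)-L(Y)|$ over this interval. We bound three sources of error.

First, $G_{WB}(y)$ is concave in $W$ and vanishes at $W=0$. Also,
$$(W-V)B\subset WB-f_*\subset(W+V)B.$$
These facts imply $|L(y+f_*)-L(y)|\le(V/W)G(y)\le(V/W)|y|^2$.

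Second, let $\Pi$ be the projection onto $WB$. The gradient $\nabla L=2(I-\Pi)$ is odd and 2-Lipschitz. Hence $\langle\nabla L(\epsilon),e\rangle$ is centered, and the Gaussian Poincaré inequality bounds its variance by $C|e|^2$. Taylor's formula then gives $E|L(\epsilon+e)-L(\epsilon)|\le C|e|+|e|^2$.

Third, $\nabla G=2\Pi$ and $|\Pi y|^2\le G(y)$. The Poincaré inequality and (9) give $\operatorname{Var}G(\epsilon)\le Cn\sqrt\delta$.

Together, these bounds show that
$$E\big|L(Y)-F(\sigma^2)-(|\epsilon|^2-n\sigma^2)\big|\le C\big(\delta^{1/4}\sqrt n+nV/W+|e|+|e|^2\big).\tag{10}$$
For a small fixed $\delta$ and $e=0$, this gives $E|\hat\sigma_2^2-\sigma^2|\le C(n^{-1/2}+V/W)$. With (8), it proves the upper bound in Theorem 10.

If $D=o(\sqrt n)$, then $V/n^{1/(2d)}\to0$. Choose $\delta=(V/n^{1/(2d)})^{1/2}$, so that $nV/W=\delta\sqrt n$. By (10) and the slope bound for $F$,
$$\hat\sigma_2^2=|\epsilon|^2/n+o_p(n^{-1/2}).$$
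If $r\log n=o(\sqrt n)$, (8) gives the same expansion for $\hat\sigma_1^2$. For each $n$, use $\hat\sigma_2^2$ when $D\le r\log n$ and $\hat\sigma_1^2$ otherwise. This proves Theorem 6(ii). ∎

*Corollary 8.* Let $d\le4$. Along any subsequence with $D\ge c\sqrt n$, we have $V\ge c'n^{1/8}$. Condition (2) then forces $r\log n=o(\sqrt n)$, so Theorem 6(ii) applies.

In part (ii), condition (2) holds because $0.54+4/9<1$. For $d\ge5$ we have $D\ge n^{55/108}$, so $\Lambda/\sqrt n\to\infty$. Apply Theorem 7. ∎

*Theorem 9.* Constants here may depend on the error law. Let $U$ consist of the vectors $Qh$, where $h$ ranges over half-space indicator vectors. Each $u\in U$ has coordinates in $[-1,1]$ and vanishes on unsplit blocks. Therefore
$$|u|^2\le C\beta,\qquad\beta=b_n^{1/d}n^{1-1/d}\ge\sqrt n.$$

Put $\zeta_i=\epsilon_i^2-\sigma^2$, and let $s_i$ be independent fair signs. Symmetrization and contraction give
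$$E\max_{u\in U}\Big|\sum_i\zeta_iu_i^2\Big|\le CE\max_h\Big|\sum_is_i\zeta_i(Qh)_i\Big|.$$
Let $\omega_i$ be $2\zeta_i^2$ plus twice the mean of $\zeta_j^2$ over the block containing $i$. For every vector $z$,
$$\sum_i\zeta_i^2(Qz)_i^2\le\sum_i\omega_iz_i^2,\qquad\sum_i\omega_i=4|\zeta|^2.$$
Conditionally on $\zeta$, Dudley's entropy bound for half-spaces under the weights $\omega_i$ bounds the expected maximum over $h$ by $C|\zeta|$. Since $E|\zeta|\le\sqrt{n\kappa}$, we obtain $E\max_{u\in U}\sum_i\epsilon_i^2u_i^2\le C\beta$. The set $U$ has at most $Cn^d$ elements, so another symmetrization gives
$$E\max_{u\in U}|\langle\epsilon,u\rangle|\le C\sqrt{\beta\log n}.$$

For $f\in\mathcal F_n$, we have $f-f_*\in2VB$. Expanding the square therefore gives
$$0\le|Q(\epsilon+e)|^2-(n-q_n)\tilde\sigma^2\le4V\max_{u\in U}|\langle\epsilon,u\rangle|+|e|^2=o_p(\sqrt n).$$
Also, $|Q(\epsilon+e)|^2=|Q\epsilon|^2+o_p(\sqrt n)$. Finally, $I-Q$ is a projection of rank $q_n=o(n)$, so $\epsilon^T(I-Q)\epsilon$ has mean $q_n\sigma^2$ and variance at most $Cq_n$. Hence
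$$(n-q_n)(\tilde\sigma^2-\sigma^2)=|\epsilon|^2-n\sigma^2+o_p(\sqrt n),$$
which proves the theorem. ∎

### A.5. The upper bound in Theorem 5

By (8) and $\min(r,D)\le C\Lambda$, it suffices to attain risk $C(n^{-1/2}+D\log^3n/n)$. At the cost of constants, we may use two independent samples of size $n$. The first estimates the variation of $f_0$ within small cubes. The second estimates $\sigma^2$ from close pairs, an idea also used by Shen, Gao, Witten and Han (2020).

Divide $[0,1]^d$ into $K^d$ equal cubes, where
$$K=\big\lceil\max\{n^{1/d},(nV^2)^{1/(d+1)}\}\big\rceil.$$
Let $\mathsf Qg$ be $g$ minus its Lebesgue mean on each cube, and set
$$\rho^2=V\sqrt{\frac{\log n}{nK}}+\frac{V^2\log^3n}n.$$
We have $V\sqrt{n/K}\le D$. Also $V^2\le CD$, because $V\le Cn^{1/4}$ and $d\ge2$. Thus $\rho^2\le CD\log^3n/n$.

*First sample.* A hyperplane meets at most $CK^{d-1}$ cubes. Hence $\|\mathsf Qh\|^2\le C/K$ for every half-space indicator $h$, and by convexity for every sigmoid unit.

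Given $f\in\mathcal F(\infty,V)$, replace its units by members of a $1/n$-net of size $n^C$. Then sample $\lceil CV^2/(K\rho^2)\rceil$ of them, as in Maurey's argument (Pisier, 1981). Some resulting network $f'$ has $\|\mathsf Q(f-f')\|\le\rho$. Counting the possible outcomes gives networks $f_1,\dots,f_J\in\mathcal F(\infty,V)$ such that the convex sets
$$\mathcal C_j=\{f\in\mathcal F(\infty,V):\|\mathsf Q(f-f_j)\|\le\rho\}$$
cover $\mathcal F(\infty,V)$, with
$$\log J\le C\{1+V^2/(K\rho^2)\}\log n\le Cn\rho^2.$$

We select an index by pairwise tests, following Birgé (1983). Call $j,k$ *far apart* if $\|\mathsf Q(f_j-f_k)\|\ge A\rho$, where $A$ is a large constant. Members of $\mathcal C_j$ and $\mathcal C_k$ are then at $L_2$-distance at least $(A-2)\rho$. On the event in Proposition 1(iii), their vectors at the design points are at distance at least $cA\sqrt n\rho$.

Test between these two convex sets of vectors using the perpendicular bisector of a shortest segment between their closures. If $f_0$ belongs to either set, the conditional error probability is at most $\exp(-cA^2n\rho^2)$.

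Fix $j_0$ with $f_0\in\mathcal C_{j_0}$. For $A$ large, with probability at least $1-2/n$, this index wins its tests against all indices far from it. Let $\hat f=f_j$ for the first index $j$ that wins all its tests, and let $\hat f=0$ if there is none or a test is undefined. On the preceding event, the selected index is not far from $j_0$. Therefore
$$\|\mathsf Q(\hat f-f_0)\|\le(A+1)\rho.\tag{11}$$

*Second sample.* In each cube containing at least two observations, pair the first two. Let $m$ be the number of pairs, and define
$$\hat\sigma^2=\frac1{2m}\sum_{\text{pairs }(i,j)}\{Y_i-\hat f(X_i)-Y_j+\hat f(X_j)\}^2.$$
Clip this value to $[1,2]$, and set it to one if $m=0$.

Each cube has probability comparable to $K^{-d}\le1/n$, so $Em\asymp n^2/K^d$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence $\operatorname{Var}m\le Em$ and $P(m<Em/2)\le4/Em$.

Condition on a first sample satisfying (11), and put $g=f_0-\hat f$. Bounding the selected pairs by all pairs that share a cube gives
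$$E\sum_{\text{pairs}}\{g(X_i)-g(X_j)\}^2\le Cn^2K^{-d}\|\mathsf Qg\|^2\le C\rho^2Em.$$
Expand the squares in $\hat\sigma^2$ on the event $m\ge Em/2$. The centered noise term, the cross term and the signal term have expected absolute values at most $C/\sqrt{Em}$, $C\rho/\sqrt{Em}$ and $C\rho^2$, respectively. Clipping bounds the loss by one on the exceptional events. Thus
$$E|\hat\sigma^2-\sigma^2|\le C(K^{d/2}/n+\rho^2)\le C(n^{-1/2}+D\log^3n/n).\qquad∎$$

### A.6. The lower bound in Theorem 10

Constants here may depend on $c_0$. We apply Lemma 3 with a signed measure whose second moment matrix is exactly $vI$ and whose next moments vanish.

*A decomposition of the identity.* Put $K=n^{1/d}/c_0$. Choose a smooth radial function $k$, supported in the open unit ball, with $k(0)=1$. Then $k(K(X_i-X_j))=1\{i=j\}$. Fourier inversion in polar coordinates gives
$$k(x)=\int_{S^{d-1}}R(u^Tx)\,du,\qquad\hat R(\omega)=c|\omega|^{d-1}\hat k(|\omega|).$$
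The derivative of order $d+2$ of $\omega^2\hat R(\omega)$ is a finite measure, so $|R''(t)|\le C(1+|t|)^{-d-2}$. Since $R$ is even and $R,R'$ vanish at infinity,
$$R(s)=\int_0^\infty R''(t)(t-|s|)_+\,dt.$$

For $\theta=(u,b,t)$ with $t>0$, let $S_\theta$ be the indicator vector of the slab $\{b\le Ku^Tx\le b+t\}$. Keep only slabs meeting the cube, so that $b$ ranges over an interval of length at most $CK(1+t)$. Separation of the design points gives $|S_\theta|^2\le\tau_t^2$, where $\tau_t^2=C(1+t)n/K$. Put
$$z_\theta=S_\theta/\tau_t,\qquad\pi(d\theta)=\tau_t^2R''(t)\,du\,db\,dt.$$
Integrating $(S_\theta)_i(S_\theta)_j$ over $b$ gives $(t-K|u^T(X_i-X_j)|)_+$. Therefore, using $d\ge2$ for the last bound,
$$|z_\theta|\le1,\qquad\int z_\theta z_\theta^T\,\pi(d\theta)=I,\qquad\int|\pi|(d\theta)\le Cn.\tag{12}$$

*The amplitudes.* Let $m=\lceil2\log_2n\rceil$ and $A=\sqrt{m/(4e)}$. Choose an even real Schwartz function $\vartheta$ whose Fourier transform equals one on $[-1,1]$. Let $\xi$ be the image of the signed measure $(m/A)^2\vartheta''(s)\,ds$ under $s\mapsto A\sin(s/m)$.

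If $P$ is a polynomial of degree at most $m$, all frequencies of $P(A\sin(s/m))$ lie in $[-1,1]$. Integration by parts therefore gives $\int P\,d\xi=P''(0)$. The measure $\xi$ is symmetric, is supported on $[-A,A]$, and satisfies
$$\int|\xi|(da)\le Cm,\qquad\int|a|\,|\xi|(da)\le C\sqrt m.\tag{13}$$

*The two priors.* For $0<v\le1$, take Poisson processes whose intensities are the positive and negative parts of $(v/2)\,\xi\otimes\pi$. Let $J_\pm$ be the corresponding sums of $az_\theta$.

By (12), the Frobenius term in Lemma 3 is zero. The terms of degree at most $m$ in the series for $\chi$ also integrate to zero. Consequently,
$$4\mathsf H^2\big(J_++Z,\ J_-+\sqrt{1+v}\,Z\big)\le C(mn)^2\sum_{j>m}\frac{A^{2j}}{j!}\le C(mn)^24^{-m}=o(1).$$

Each $az_\theta$ is a limit of vectors of two-unit sigmoid networks with output norm $2|a|/\tau_t$. By (12) and (13), the expected width of $J_\pm$ is at most $Cvmn$, and the expected output norm is at most $Cv\sqrt{mnK}$. Choose
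$$v=c\min\{r/(mn),\ V/\sqrt{mnK}\}$$
with $c$ small. By Markov's inequality, each sum meets both constraints with probability at least $9/10$.

Replace a sum by zero when it violates a constraint. Otherwise approximate it within Euclidean distance $1/n$ by a member of $\mathcal F_n$. This gives two priors on $\mathcal F_n$, with error variances $1$ and $1+v$, whose data laws are within $1/5+o(1)$ in total variation. Hence $\mathcal R_n^{\rm fix}\ge v/4$ for large $n$. The term $c/\sqrt n$ follows as in Section A.3. ∎
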